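# Cascading Bandits with Delayed Feedback: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cao, Zhang and Qi (NeurIPS 2023) study cascading bandits with frequency control and delayed feedback. Their main theorem bounds the regret of a UCB algorithm by $C_1(N+M^2)\sqrt{T\log T}+C_2N\tau_{\max}$. We give a short, self-contained proof with explicit constants, built on one telescoping sum per user. It holds for arbitrary message rewards when the algorithm's update step re-optimizes the unsent part of a user's list. The original pseudocode instead recomputes the whole list and sends its first unsent message. Our proof covers that rule when rewards are equal, which is the case analyzed in the original proof. For unequal rewards we show that it can have linear regret, so the update step needs a correction for the general theorem to hold.

## 1 Background

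### 1.1 Introduction

A marketing platform contacts each user several times over a fixed window. More messages give more chances of a click, but they also make the user more likely to leave. Responses arrive late and campaigns overlap, so the platform keeps learning while a user's campaign is under way.

Wang, Cao, Zhang and Qi [1] model this as a cascading bandit with $N$ messages, lists of length at most $M$, and delays of at most $\tau_{\max}$. Their Theorem 3.4 states that a UCB algorithm has regret at most $C_1(N+M^2)\sqrt{T\log T}+C_2N\tau_{\max}$. Their argument passes to equal rewards, separates the choice of frequency from the choice of content, builds four couplings, and estimates a series for the delays.

The main difficulty is that a list planned on a user's arrival need not be the list she receives. We avoid comparing lists and track only the optimistic value of the rest of her campaign. Sending a message costs the estimation error of the parameters that it samples. Re-planning costs at most the amount by which the confidence bounds have fallen, and each bound falls by only $O(\log T)$ over the whole run.

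This paper makes three contributions.

1. We prove the bound using only a Bellman equation, Hoeffding's inequality and counting.
2. We obtain explicit constants that do not depend on the unknown probabilities.
3. We show that one line of the pseudocode in [1] needs correcting when rewards are unequal. Our proof covers the corrected line for all rewards, and the printed line for equal rewards.

Section 2 sets up the model. Section 3 gives the algorithm and the theorem, Section 4 treats the printed line, and Section 5 concludes. Complete proofs follow in the supplementary material. They use no result from [1].

### 1.2 Related Work

Cascading bandits were introduced by Kveton et al. [2]. The closest predecessor of [1] is Cao and Sun [3], who allow abandonment and unequal rewards but fix each list in advance. The monotonicity in our Lemma 2.1 adapts their backward induction. We know of no proof of the theorem of [1] other than the original.

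The confidence bounds and their analysis come from Auer et al. [4]. Joulani et al. [5] obtain an additive delay penalty by counting outstanding observations, as we do. Howson et al. [6] obtain such a penalty in episodic reinforcement learning, with the policy fixed within each episode.

Telescoping an optimistic value along a trajectory is standard in reinforcement learning [7]. Charging errors only to the parameters actually sampled is standard under semi-bandit feedback [8, 9]. Recent bounds of this type appear in [10, 11, 12], where one policy is computed per round. Our decomposition is closest to that of Efroni et al. [13], who split regret into estimation errors and decreases of optimistic values. They sum the decreases over states. Here there are exponentially many states, so we sum over the $N+M$ confidence bounds.

## 2 Problem Formulation

There are $N$ messages. Message $i$ has attraction probability $v_i\in[0,1]$ and a known reward $R_i\in[0,R_{\max}]$. We rescale so that $R_{\max}=1$, restoring it only in the statement of the main theorem.

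User $r=1,\dots,T$ arrives at step $r$ and is assigned a length $m\in\{1,\dots,M\}$. She is scheduled to receive $m$ distinct messages at steps $r=t_1<\dots<t_m<r+D$, where $D$ is the re-targeting window. Because messages are distinct, we have $M\le N$.

On examining message $i$, she clicks with probability $v_i$, pays $R_i$ and leaves. If she does not click, she stays with probability $q(m)$ and abandons otherwise. A user who has left examines nothing further.

We regard $\theta=(v_1,\dots,v_N,q(1),\dots,q(M))$ as the biases of $N+M$ *coins*. An examined message tosses its click coin. If that shows 0, it also tosses the user's stay coin. One user tosses coin $j$ at most $w_j$ times, where $w_j=1$ for click coins and $w_j=M$ for stay coins. Put
$$K=\sum_jw_j=N+M^2.$$

Let $x=(\mathbf v,\mathbf q)\in[0,1]^{N+M}$ be any parameter vector, and let $O$ be the set of messages already sent to a user of length $m$. Write $V_m(O;x)\in[0,1]$ for the largest expected payoff of a list of $m-|O|$ distinct messages outside $O$, with stay probability $q(m)$. It is zero when $|O|=m$, and otherwise
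$$V_m(O;x)=\max_{i\notin O}\big\{v_iR_i+(1-v_i)\,q(m)\,V_m(O\cup\{i\};x)\big\}.\tag{2.1}$$
The optimal payoff per user is $V^*=\max_mV_m(\emptyset;\theta)$.

We need one fact about the offline problem: its value can fall only as fast as the parameters fall.

**Lemma 2.1.** *For all $m$, $O$ and $x,y\in[0,1]^{N+M}$,*
$$V_m(O;x)-V_m(O;y)\le d(x,y):=\sum_jw_j(x_j-y_j)^+ .$$

## 3 Learning with Delayed Feedback

Now $\theta$ is unknown. The result of a toss made at step $s$ is reported at the end of step $s+\tau$, for some $\tau\in\{0,\dots,\tau_{\max}\}$.

As in [1], delays are independent of outcomes. We use this in the following form. Order the tosses by step, and within a step by user. Given its own delay and everything earlier, a toss of coin $j$ shows 1 with probability $\theta_j$.

The regret is
$$Reg(T)=TV^*-E[\text{total reward from users }1,\dots,T].$$

### 3.1 Learning Algorithm

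Let $n_j(t)$ be the number of results of coin $j$ reported by the end of step $t$, and let $\hat\theta_{j,t}$ be their mean. The *index* of coin $j$ is
$$u_{j,t}=\min\Big\{1,\ \hat\theta_{j,t}+\sqrt{2\log t/n_j(t)}\Big\},\tag{3.1}$$
with $u_{j,t}=1$ if $n_j(t)=0$. These are the confidence bounds of [1]. We make the truncation at 1 explicit because the algorithm uses them as probabilities.

Let $G_t$ be the event that
$$0\le u_{j,t}-\theta_j\le\sqrt{8\log t/n_j(t)}\quad\text{for all }j,$$
where the upper bound is void if $n_j(t)=0$. The event $G_0$ is certain.

**Lemma 3.1.** *For $t\ge1$, $P(G_t^c)\le 2Kt^{-3}$.*

> **Algorithm 1** (Algorithm 2 of [1], re-optimizing the remaining list). At each step $t$:
>
> 1. Assign the new user a length $m_t\in\arg\max_mV_m(\emptyset;u_{t-1})$, and set $O_t=\emptyset$.
> 2. For each active user $r\le t$ who is due a message, find a list attaining $V_{m_r}(O_r;u_{t-1})$. Send its first message and add that message to $O_r$.
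> 3. Collect the reports and compute $u_t$ by (3.1).

Ties may be broken arbitrarily. Step 2 follows the prose of [1], which describes updating the remaining messages. Line 7 of the pseudocode there differs, as discussed in Section 4.

We take every maximization to be exact. (The sorting score in the offline routine of [1] has $v$ and $q$ transposed in its denominator. It should be $vR/(1-q(1-v))$, as in [3]. We do not use that routine.)

### 3.2 Regret Analysis

The indices change while a user is in the system, and they do not change monotonically. The next lemma bounds their total downward movement on every sample path.

**Lemma 3.2.** *Let $\delta_t=d(u_{t-1},u_t)$. For $T\ge3$, $\sum_{t=1}^T\delta_t\le5K\log T$.*

**Theorem 3.3** (Regret bound for Algorithm 1). *For all $T\ge2$,*
$$Reg(T)\le R_{\max}\Big[6(N+M^2)\sqrt{T\log T}+2N\tau_{\max}+21D(N+M^2)\log T\Big].$$
*In particular,*
$$Reg(T)\le C_1(N+M^2)\sqrt{T\log T}+C_2N\tau_{\max},$$
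*with $C_1=(6+21D)R_{\max}$ and $C_2=2R_{\max}$.*

**Proof outline.** A user's optimistic value starts at $V^*$ or more, with high probability, and ends at zero. By telescoping, her regret is at most the estimation error of her own tosses plus the sum of $\delta_t$ over her window. Lemma 3.2 controls the second part. For the first, the $\ell$-th user to toss a coin does so after at least $\ell-D-\tau_{\max}$ of its results have been reported. ∎

The constants in the proof in [1] also depend on $D$ and $R_{\max}$, and in addition on $1/(1-\max_iv_i)$. In Theorem 3.3, $D$ enters only through a logarithmic term.

## 4 The Whole-List Rule

Lines 7–8 of Algorithm 2 in [1] compute an optimal list of length $m_r$ from *all* messages, and send its first entry outside $O_r$. We call this version of step 2 the *whole-list rule*.

**Proposition 4.1.**

*(a) Suppose rewards are equal, and ties between optimal lists are resolved by taking the largest indices in decreasing order, as in the proof in [1]. Then the whole-list rule is an instance of Algorithm 1, so Theorem 3.3 applies to it.*

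*(b) There is an instance with unequal rewards, $N=5$, $M=D=2$ and $\tau_{\max}=0$ on which the whole-list rule, under any tie-breaking, has*
$$Reg(T)\ge T/8-2\log T-1/2.$$

Thus the theorem of [1] is false for the whole-list rule with general rewards, and the reduction to equal rewards that opens its proof is not valid for that rule.

The instance in (b) has some probabilities equal to 0 or 1. For fixed $T$, regret is continuous in $\theta$. So even if all probabilities lie in $(0,1)$, the whole-list rule cannot satisfy the bound with constants independent of $\theta$.

## 5 Conclusion

The regret bound of [1] follows from one telescoping sum, because re-planning costs no more than the downward movement of the indices. The argument handles unequal rewards directly, provided the remaining list is what is re-optimized. We leave open whether the whole-list rule satisfies the bound with $\theta$-dependent constants when all probabilities lie strictly between 0 and 1.

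---

# Supplementary Material

## 1 Notations

- $\theta_j$, $u_{j,t}$, $n_j(t)$: the bias, index and number of reported results of coin $j$.
- $w_j$: the bound on one user's tosses of coin $j$, with $K=\sum_jw_j=N+M^2$.
- $V_m(O;x)$: the best remaining payoff under parameters $x$ after sending $O$.
- $G_t$: the event that all confidence bounds hold at the end of step $t$.
- $\delta_t=\sum_jw_j(u_{j,t-1}-u_{j,t})^+$: the weighted fall of the indices at step $t$.

## 2 Proofs

The only outside result we use is Hoeffding's inequality [14]. It states that the mean of $n$ independent Bernoulli($p$) variables differs from $p$ by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.

**Proof of Lemma 2.1.** Write $x=(\mathbf v,\mathbf q)$ and $y=(\mathbf v',\mathbf q')$. The case $|O|=m$ is trivial, so let $|O|<m$. For $i\notin O$ put $z_i=q(m)V_m(O\cup\{i\};x)$.

Appending $i$ to the end of a list cannot lower its payoff, so $z_i\le V_m(O;x)$. We may therefore replace the $i$-th term of (2.1) by its maximum with $z_i$:
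$$V_m(O;x)=\max_{i\notin O}\big\{v_i\max(R_i,z_i)+(1-v_i)z_i\big\}.$$
On $[0,1]^2$, the expression in braces is nondecreasing and 1-Lipschitz in each of $v_i$ and $z_i$. The same holds for $z_i$ as a function of its two factors. Hence, for an $i$ attaining the maximum,
$$V_m(O;x)-V_m(O;y)\le(v_i-v_i')^++(q(m)-q'(m))^++\big(V_m(O\cup\{i\};x)-V_m(O\cup\{i\};y)\big)^+.$$
Iterate this inequality. There are at most $M$ iterations, and each uses a different $i$. ∎

**Proof of Lemma 3.1.** Fix $j$ and $t$. List the tosses of coin $j$ that are reported by step $t$, in the order in which they were made.

Whether a toss enters this list is determined by its delay and the past. So each entry is Bernoulli($\theta_j$) given the preceding entries. Continued with fresh tosses, the list is therefore an i.i.d. sequence.

The mean of its first $n$ terms is within $\sqrt{2\log t/n}$ of $\theta_j$, except with probability at most $2t^{-4}$. If this holds for $n=n_j(t)$, then coin $j$ satisfies the inequalities defining $G_t$. Since $n_j(t)\le w_jt$, a union bound over $j$ and $n\le w_jt$ gives $2Kt^{-3}$. ∎

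**Proof of Lemma 3.2.** Fix $j$. Pass from $u_{j,t-1}$ to $u_{j,t}$ by first advancing $t$ and then adding the new results one at a time.

Advancing $t$ cannot lower the index. The first result lowers it by at most 1. For $n\ge2$, the $n$-th result lowers the mean by at most $1/n$, and lowers the square root in (3.1) by at most $\sqrt{2\log T}\,\big((n-1)^{-1/2}-n^{-1/2}\big)$. Truncation at 1 does not enlarge a decrease.

There are at most $T^2$ results by step $T$, so
$$\sum_{t=1}^T(u_{j,t-1}-u_{j,t})^+\le1+2\log T+\sqrt{2\log T}\le5\log T.$$
Multiply by $w_j$ and sum over $j$. ∎

**Proof of Theorem 3.3.** The case $T=2$ is trivial, so let $T\ge3$. The last $D$ users contribute at most $D$ to the regret, and all others finish before step $T$. For a toss of coin $j$ at step $t$, call $|u_{j,t-1}-\theta_j|$ its *error*.

*Step 1: one user.* Fix $r\le T-D$, with length $m$ and sending times $t_1<\dots<t_m$. Let $I_k$ indicate that she has neither clicked nor abandoned at her first $k-1$ messages. Let $O^k$ be the set of her first $k$ messages, and let $Y_k$ be the reward from the $k$-th. Define her optimistic value before and after that message, using the same indices:
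$$W_k=I_k\,V_m(O^{k-1};u_{t_k-1}),\qquad W_k'=I_{k+1}\,V_m(O^{k};u_{t_k-1}).$$
Since $W_m'=0$,
$$V^*-\sum_{k=1}^mY_k=(V^*-W_1)+\sum_{k=1}^m(W_k-Y_k-W_k')+\sum_{k=1}^{m-1}(W_k'-W_{k+1}).\tag{1}$$

For the first term, on $G_{r-1}$ we have $d(\theta,u_{r-1})=0$. Lemma 2.1 and the choice of $m$ then give $W_1\ge V^*$. So this term is at most $\mathbf 1(G_{r-1}^c)$.

For the second, the $k$-th summand vanishes if $I_k=0$. Otherwise, condition on the past up to the choice of the message $i$. Write $\bar v,\bar q$ for the current indices of $v_i,q(m)$, and put $z=V_m(O^k;u_{t_k-1})$. The algorithm chooses a maximizer in (2.1), so $W_k=\bar vR_i+(1-\bar v)\bar qz$. The conditional mean of $Y_k+W_k'$ is $v_iR_i+(1-v_i)q(m)z$. Their difference is
$$(\bar v-v_i)(R_i-\bar qz)+(1-v_i)(\bar q-q(m))z\ \le\ |\bar v-v_i|+(1-v_i)\,|\bar q-q(m)|.$$
The right side is exactly the expected total error of the tosses made by this message.

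For the third, Lemma 2.1 and the triangle inequality for $d$ give $W_k'-W_{k+1}\le\sum_{t_k\le t<t_{k+1}}\delta_t$. So this term is at most $\sum_{r\le t<r+D}\delta_t$.

Now take expectations in (1) and sum over $r$. Each $\delta_t$ occurs at most $D$ times, so Lemma 3.2 gives
$$Reg(T)\le D+5DK\log T+\sum_{t\ge1}P(G_t^c)+E[\text{total error of all tosses before step }T].\tag{2}$$

*Step 2: one coin.* Call a toss at step $t+1$ *good* if $G_t$ holds. At most $2(t+1)$ tosses occur at that step, and each has error at most 1. By Lemma 3.1, the sum in (2) and the tosses that are not good together contribute at most
$$\sum_{t\ge1}(2t+3)\cdot2Kt^{-3}\le14K.$$

For the good tosses, fix a coin $j$ and put $L=D+\tau_{\max}$. Rank the users who toss $j$ in the order of their first toss of it.

Consider the first $L$ users. A good toss has error at most $1-\theta_j$, which is the probability that it shows 0. Both its goodness and its user's rank are determined before it is made. So the expected total error of these users' good tosses is at most their expected number of zeros. No user gets two zeros from one coin, because messages are not repeated and abandonment is final. These users therefore contribute at most $L$.

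Now consider the user of rank $\ell>L$, whose first toss of $j$ is at step $s$. Among the first $\ell$ users, anyone whose first toss is unreported at the end of step $s-1$ made it during $[s-\tau_{\max},s]$. Such a user arrived during $(s-L,s]$, so there are at most $L$ of them. Hence $n_j(s-1)\ge\ell-L$.

The user of rank $\ell$ thus makes at most $w_j$ good tosses of $j$, each with error at most $\sqrt{8\log T/(\ell-L)}$. In total, the good tosses of coin $j$ have expected error at most
$$L+w_j\sum_{n=1}^T\sqrt{8\log T/n}\ \le\ L+6w_j\sqrt{T\log T}.$$

Summing over $j$ and substituting in (2),
$$Reg(T)\le6K\sqrt{T\log T}+(N+M)(D+\tau_{\max})+5DK\log T+14K+D.$$
The first bound of the theorem follows from $N+M\le2N$ and $(N+M)D+14K+D\le16DK\log T$. The second follows from $\log T\le\sqrt{T\log T}$. ∎

**Proof of Proposition 4.1.** (a) Let all rewards be 1, and let the stay probability be $q$. For a list $(i_1,\dots,i_n)$ put $P_k=\prod_{l\le k}(1-v_{i_l})$. Its payoff is
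$$\sum_{k=1}^nq^{k-1}(P_{k-1}-P_k)=1-(1-q)\sum_{k=1}^{n-1}q^{k-1}P_k-q^{n-1}P_n.$$
Taking the largest available attraction probabilities in decreasing order minimizes every $P_k$, and so is optimal.

Apply this with the indices as parameters. Since $|O_r|<m_r$, the first unsent entry of the sorted whole list has the largest index among all unsent messages. It therefore begins an optimal remaining list, as step 2 of Algorithm 1 requires.

(b) Take $q(1)=q(2)=1$, four *decoys* with $v=0$ and $R=1$, and one message $b$ with $v_b=R_b=1/2$. Then $V^*=1/4$. A user $r$ of length 2 receives messages at steps $r$ and $r+1$. The stay indices always equal 1, and all indices used from step 3 onward are positive.

Suppose a decoy $a$ has index $x>0$ and $b$ has index $y>0$. The optimistic payoffs of the lists $(a,b)$, $(b,a)$ and $(b)$ are, respectively,
$$x+(1-x)\tfrac y2\ >\ \tfrac y2+(1-y)x\ \ge\ \tfrac y2.$$
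So from step 3 onward, every list computed for a new user or for a second message starts with a decoy.

Let $a_r$ be the decoy sent first to user $r\ge3$. She receives $b$ only if the list computed from $u_r$ at step $r+1$ is $(a_r,b)$. The payoff of $(a,b)$ is strictly increasing in $x$, so $a_r$ must then have the largest index among the decoys. A decoy's index is $\min\{1,\sqrt{2\log r/n_a(r)}\}$. Hence
$$n_{a_r}(r)\le2\log T\qquad\text{or}\qquad n_{a_r}(r)=\min_{a\text{ a decoy}}n_a(r).$$

Because $a_r$ was sent at step $r$, we have $n_{a_r}(r)>n_{a_r}(r-1)$. The first alternative therefore occurs for at most $8\log T$ values of $r$.

Under the second alternative, the smallest decoy count increases at step $r$. At most $2T$ messages are sent by step $T$, so the smallest of the four counts is at most $T/2$. This alternative therefore occurs at most $T/2$ times.

Allowing for users 1 and 2, at most $T/2+8\log T+2$ users receive $b$. Each yields expected reward $1/4$, and the others yield nothing. Hence $Reg(T)\ge T/8-2\log T-1/2$. ∎
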